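# Tight Bounds on the Commitments That a Patient Recipient Needs from a Stationary Provider

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of probabilistic commitments mostly concerns a shared condition that toggles at most once. It has been suggested that a condition that toggles again and again, like a traffic light, may need no commitment. We determine how much must be promised in that case. Our recipient is a finite MDP with long-run average reward in $[0,1]$. It may have irreversible actions, it does not affect the provider, and it can watch the condition at no cost before acting.

For achievement goals and stationary ergodic providers, we find the exact worst-case suboptimality when there are $k$ possible commitments. It is $1/e$ with no commitment and asymptotic to $1/k$, and periodic lights already force it. Our main result covers all recipients of the kind above, including those that must maintain something forever. Let the provider be a stationary irreducible hidden Markov chain with at most $n$ states. For each fixed tolerance in $(0,1)$, commitments of $2\log_2 n+O(1)$ bits suffice, however slowly the chain mixes and however rare its transitions are. One four-state recipient needs $2\log_2 n-O(1)$ bits. The same recipient needs $\Omega(n^2)$ bits if watching has a deadline, and against general stationary ergodic providers no language of finite strings helps it in the worst case. These bounds concern communication, not waiting time or computation.

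## 1 Introduction

An agent that depends on another can find out what to expect in two ways: it can be told, or it can watch. Probabilistic commitments formalize the first. A *provider* tells a *recipient* something about the law of a shared feature, and the recipient plans with that information. Short commitments are desirable because they disclose little and leave the provider free.

Zhang *et al.* [2019] showed that a recipient can suffer more from modeling a maintenance commitment pessimistically than from modeling an achievement commitment that way. Later papers developed this comparison [Zhang *et al.*, 2020; 2023] and studied how to choose a commitment [Zhang *et al.*, 2021]. The 2019 analysis assumes a single toggle. Its authors remark that at the opposite extreme, a feature that toggles repeatedly like a traffic light, explicit commitments may be unnecessary.

This paper studies that extreme. What must still be promised to a recipient that can watch the provider for as long as it likes? The difficulty is that the recipient eventually has to do something irreversible, and no finite record shows that it has seen all of the provider's behavior. Under repeated toggling, the initial value of the feature no longer separates achievement from maintenance. The distinction passes to the recipient's goal, which may be to reach a state once or to keep running indefinitely.

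We prove three results for finite recipients that can wait at no cost and do not affect the provider.

1. **Achievement needs one number.** Against stationary ergodic providers, the worst-case suboptimality with $k$ possible commitments is exactly $\rho_k=1/y_k$, where $y_0=1$ and $y_{j+1}=y_je^{1/y_j}$. An optimal commitment says only how valuable the provider is to the recipient. Deterministic periodic lights are already a worst case (Theorem 1).

2. **Every goal needs at most one more.** Each stationary irreducible provider with at most $n$ hidden states can be assigned an integer *index* below $2n^2$ that does not depend on the recipient. Given the index, every recipient can come arbitrarily close to any target value that it could exceed with full knowledge of the provider. Adding one of $k$ value levels bounds the suboptimality by $\rho_k$ (Theorem 2).

3. **Maintenance needs that many.** One four-state recipient has suboptimality at least $1-O(k/n^2)$ with $k$ possible commitments (Theorem 3). Its needs grow exponentially if watching has a deadline, and no countable language meets them against general stationary ergodic providers (Theorem 4).

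It is not evident beforehand that any finite language suffices in the second result. The provider has order $n^2$ real parameters, and arbitrarily small changes to them can turn a safe policy into one that surely fails. Loss bounds for approximate influences grow with the horizon [Congeduti *et al.*, 2021]. Positive results on learning long-run objectives assume that mistakes can be recovered from [Ryabko and Hutter, 2008], or that a lower bound on the positive transition probabilities is known [Křetínský *et al.*, 2018]. No finite language can supply such a lower bound for every provider.

Several ingredients have precedents. Drucker [2013] showed how to choose one safe moment in an unknown binary sequence, given only a bound on its density. That result is the closest to our Lemma 2, which treats arbitrary achievement tasks. Randomizing an irreversible decision according to a running score goes back to Blackwell and Ferguson [1968], and we use proportional betting [Kelly, 1956] to do it. The random target behind the constant $1/e$ is the one used in pricing without priors [Bergemann and Schlag, 2008]. Our index is inspired by census arguments [Mahaney, 1982] and by accumulation order in inductive inference [Luo and Schulte, 2006]. Ryabko [2012] identified the role that ergodic components of limit points play in hypothesis testing.

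## 2 Preliminaries

The shared feature takes values $u_t\in\{+,-\}$ at times $t=0,1,\dots$. The law $P$ of the whole sequence is its *profile*. The recipient's actions do not affect the sequence.

The **recipient** is a tuple $M=(L,A,P_l,R,l_0)$ with finite sets $L$ of local states and $A$ of actions, and rewards $R:L\to[0,1]$. At time $t$ it observes $(l_t,u_t)$, chooses $a_t$, and moves to $l_{t+1}\sim P_l(\cdot\mid l_t,u_t,a_t)$. A policy may use the whole history and a private random seed. Values are

$$v^\pi(P)=\mathbb E\Big[\liminf_{N\to\infty}\frac1N\sum_{t<N}R(l_t)\Big],\qquad v^*(P)=\sup_\pi v^\pi(P).$$

In an *achievement recipient*, $R$ is the indicator of an absorbing goal, so value is the probability of reaching the goal. A maintenance goal is expressed by rewarding a set of running states that cannot be re-entered once left. Value is then the probability of starting and running forever.

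Call $M$ *monotone* if for all $l,a$ there is an action $a'$ with

$$P_l(\cdot\mid l,+,a')=P_l(\cdot\mid l,-,a')=P_l(\cdot\mid l,-,a).$$

Such a recipient can always act as though the condition were absent. This is the counterpart of Assumption 1 of Zhang *et al.* [2019]. Our upper bounds do not need monotonicity, and the recipients in our lower bounds all have it. In those examples, `fail` is absorbing, and in every nonabsorbing state an action `quit` and all unlisted actions lead to `fail`.

### 2.1 Recurrent Providers

Let $\mathcal P_\infty$ be the set of stationary ergodic profiles. It includes the *periodic* profiles, which repeat a fixed word from a uniformly random phase.

A **finite-state provider** is a pair $\theta=(T_+,T_-)$ of nonnegative square matrices whose sum $T$ is stochastic. From hidden state $x_t$, it emits $u_t$ and moves to $x_{t+1}$ with probability $T_{u_t}(x_t,x_{t+1})$. A finite MDP run under a finite-memory policy has this form. Write $P_{\theta,x}$ for the profile when $x_0=x$.

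If $T$ is irreducible, possibly periodic, with stationary distribution $\mu$, we call $\theta$ irreducible and put $P_\theta=\sum_x\mu(x)P_{\theta,x}$. Let $\mathcal P_n\subset\mathcal P_\infty$ be the set of these profiles over irreducible providers with at most $n$ states.

Our examples use *round profiles*. Given words $W_i$ with probabilities $p_i$, concatenate independent random words, called rounds. To make the result stationary, choose the first round with probability proportional to $p_i|W_i|$ and begin at a uniform position in it. For finitely many words, the law of each finite prefix is continuous in $(p_i)$, including where some $p_i$ vanish.

### 2.2 Commitment Semantics and Suboptimality

A language with $k$ commitments divides a class $\mathcal P$ of profiles into $k$ parts. The provider names a part and promises that its profile lies there. The recipient responds with a policy for that part. The best possible language has

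$$\textbf{Suboptimality:}\quad \mathrm{Sub}(M,\mathcal P,k)=\inf_{\pi_1,\dots,\pi_k}\ \sup_{P\in\mathcal P}\Big(v^*(P)-\max_{j\le k}v^{\pi_j}(P)\Big).$$

The language may be tailored to $M$, and its commitments have $\lceil\log_2k\rceil$ bits. The case $k=1$ is coordination without a commitment.

## 3 Theoretical Analysis

Throughout, we assume that the recipient can watch before it acts. Under the long-run criterion, a finite wait costs nothing.

**Assumption 1 (patience).** There is an action `wait` with $P_l(l_0\mid l_0,u,\texttt{wait})=1$ for both values of $u$.

Both upper bounds go through the following property.

**Definition 1.** A class $\mathcal P$ is *redeemable* for $M$ if, for all $v\in(0,1)$ and $\delta>0$, a single policy $\pi_{v,\delta}$ has value at least $v-\delta$ under every $P\in\mathcal P$ with $v^*(P)>v$.

Recall that $\rho_k=1/y_k$, where $y_0=1$ and $y_{j+1}=y_je^{1/y_j}$. Thus $\rho_1=1/e$ and $\rho_2\approx0.255$. Since $y_j+1<y_{j+1}\le y_j+1+1/y_j$, we have $\rho_k<1/k$ and $k\rho_k\to1$.

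**Lemma 1.** If $\mathcal P$ is redeemable for $M$, then $\mathrm{Sub}(M,\mathcal P,k)\le\rho_k$ for every $k\ge1$.

*Proof.* Put $\rho=\rho_k$ and $c_j=\rho y_j$. Then $c_0=\rho$, $c_k=1$, and $\ln(c_j/c_{j-1})=\rho/c_{j-1}$. Fix $0<\delta<\rho$.

Policy $j$ draws a target $V$ with an atom of mass $1-\rho/c_{j-1}$ at $c_{j-1}$ and density $1/s$ on $(c_{j-1},c_j]$. These masses sum to one. It then follows $\pi_{v,\delta}$, where $v$ is the largest multiple of $\delta$ strictly below $V$.

If $V\le v^*(P)$, this earns at least $V-2\delta$. So when $v^*(P)\in[c_{j-1},c_j]$, policy $j$ earns at least

$$(c_{j-1}-\rho)+(v^*(P)-c_{j-1})-2\delta=v^*(P)-\rho-2\delta.$$

When $v^*(P)<\rho$, every policy loses less than $\rho$. Let $\delta\to0$. □

### 3.1 Bounding Suboptimality for Achievement

A watching recipient can calculate how well any finite plan would have done had it been launched earlier. We let it treat its probability of launching as money to be bet on such plans.

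**Lemma 2.** $\mathcal P_\infty$ is redeemable for every patient achievement recipient.

*Proof.* A *plan* $\sigma$ is a deterministic policy for some finite number $h\ge1$ of steps. There are countably many plans. For $w\in\{+,-\}^h$, let $f_\sigma(w)$ be the probability that $\sigma$ reaches the goal from $l_0$ within $h$ steps when the feature follows $w$. Truncating a policy and conditioning on its seed shows that

$$v^*(P)=\sup_\sigma\mathbb E_Pf_\sigma(u_0,\dots,u_{h-1}).$$

Fix $v$ and $\delta$. Create an account for each triple $(\sigma,r,\lambda)$, where $r$ is a residue modulo the length $h$ of $\sigma$ and $\lambda\in\{1/2,1/4,\dots\}$. Number the accounts $j=1,2,\dots$. Account $j$ opens at time $j$ with wealth $\delta2^{-j}$.

At each time $t\equiv r\pmod h$, an open account with wealth $W$ bids $\lambda W$. Bids are handled in order of time and then of account number. Each is granted in full, except that it is cut if necessary to keep the total of all grants at most one. If the grant is $\beta$, then at time $t+h$ the wealth becomes

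$$W+\beta\big(f_\sigma(u_t,\dots,u_{t+h-1})-v\big).$$

Wealth stays positive, and the grants at time $t$ depend only on $u_0,\dots,u_{t-1}$.

The recipient draws $\xi$ uniformly from $[0,1)$. It waits until the running total of grants exceeds $\xi$, and launches the plan whose grant caused this. Given the feature sequence, each grant is therefore the probability of the corresponding launch.

Let $B$ be the total of all grants, calculated along the entire sequence. No account loses more than its initial wealth. Hence the probability of reaching the goal, given the sequence, is at least

$$\sum\beta f_\sigma=vB+\sum\beta(f_\sigma-v)\ge vB-\delta.$$

It remains to show that $B=1$ almost surely when $v^*(P)>v$. Choose $\sigma$ with $\mathbb E_Pf_\sigma=v+\kappa$ and $\kappa>0$. By the ergodic theorem, the averages of $f_\sigma(u_t,\dots,u_{t+h-1})$ tend almost surely to $v+\kappa$. Along some residue class $r$, their upper limit is then at least $v+\kappa$.

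Consider an account $(\sigma,r,\lambda)$ with $\lambda<\kappa$. If $B<1$, no bid is ever cut, so each of its bets multiplies its wealth by $1+\lambda(f_\sigma-v)$. The logarithm of this factor is at least $\lambda(f_\sigma-v)-\lambda^2$. Since $\lambda\kappa-\lambda^2>0$, its wealth is unbounded. One of its bids then exceeds one and is cut, a contradiction. □

The next lemma shows that the random targets of Lemma 1 cannot be improved.

**Lemma 3.** Let $\nu_1,\dots,\nu_k$ be measures on $(0,1]$, each of mass at most one, and let $g_j(v)=\int_{(0,v]}s\,d\nu_j(s)$. If $\rho>0$ and $\max_jg_j(v)\ge v-\rho$ for all $v\in[0,1]$, then $\rho\ge\rho_k$.

*Proof.* Suppose $\rho<\rho_k$. The sets $E_j=\{v\in[\rho,1]:g_j(v)\ge v-\rho\}$ each contain $\rho$, and together they cover $[\rho,1]$. Let $d_j=\sup E_j$. Reorder so that $d_1\le\dots\le d_k=1$, and set $d_0=\rho$.

Since $g_j$ is nondecreasing, $g_j(d_j)\ge d_j-\rho$. By Fubini's theorem,

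$$\frac{g_j(d_j)}{d_j}+\int_0^{d_j}\frac{g_j(s)}{s^2}\,ds=\nu_j((0,d_j])\le1.$$

It follows that $\int_{E_j}(s-\rho)s^{-2}ds\le\rho/d_j$.

Put $F(d)=\int_\rho^d(s-\rho)s^{-2}ds$, which is strictly increasing for $d\ge\rho$. The sets $E_j,\dots,E_k$ cover $(d_{j-1},1]$, so

$$F(d_{j-1})\ge F(1)-\sum_{i\ge j}\rho/d_i.$$

The numbers $c_j=\rho y_j$ satisfy $F(c_j)-F(c_{j-1})=\rho/c_j$ and $c_k<1=d_k$. If $d_i>c_i$ for all $i\ge j$, then

$$F(d_{j-1})>F(c_k)-\sum_{i\ge j}\rho/c_i=F(c_{j-1}).$$

Backward induction gives $d_0>c_0$, although both equal $\rho$. □

**Theorem 1.** Every patient achievement recipient satisfies

$$\mathrm{Sub}(M,\mathcal P_\infty,k)\le\rho_k.\tag{1}$$

Further, for each $m\ge1$ there is a monotone patient achievement recipient with $\mathrm{Sub}(M,\mathcal P,k)\ge\rho_k-1/m$ for all $k$. This holds both for $\mathcal P=\mathcal P_{2m}$ and for the class of periodic profiles.

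*Proof.* Lemmas 1 and 2 give (1). The lower bound uses the following example.

**Example: A Single Attempt.** At $l_0$ the recipient can `wait`, or it can `start`, which leads to $w_0$. In state $w_r$, the action `advance` leads to $w_{r+1}$ if $u=+$ and $r<m$, and otherwise to `fail`. The action `finish` leads to the goal with probability $r/m$ and otherwise to `fail`, whatever the value of $u$.

For $1\le q\le m$, a *level-$q$* profile is made of the words $-^r+^r$ with $1\le r\le q$. We use either of two families.

- Take a round profile that gives all $q$ words positive probability. Counting up through the minus signs and down through the plus signs realizes it with $2q$ states.
- Take the periodic profile of a word $Y_q$, where $Y_1=-+$ and $Y_{q+1}=(Y_q)^J-^{q+1}+^{q+1}$ for some $J\ge1$ that may depend on $q$.

In both families $v^*=q/m$. No run of plus signs is longer than $q$, and an informed recipient can start on seeing $q$ consecutive minus signs. Also, given a level-$q$ profile, we can make level $q+1$ arbitrarily close to it in total variation on any fixed prefix. We do so by giving the new word a small probability, or by taking $J$ large.

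Fix $k$ policies with worst-case suboptimality $\ell$ on the chosen class, and fix $\eta>0$. For each policy, let $\tau$ be the time at which it chooses `start`. At level $q$, let $\alpha_q=\Pr(\tau<\infty)$ and let $s_q$ be its value. Set $\alpha_0=s_0=0$.

Given level $q$, choose $N$ so that $\Pr(\tau<N)\ge\alpha_q-\eta$ for all $k$ policies. Choose level $q+1$ within $\eta$ of level $q$ on the first $N+m+2$ symbols. This prefix covers every attempt started before $N$. At level $q+1$, such attempts have probability at least $\alpha_q-2\eta$ and contribute at most $s_q+\eta$ to the value. Therefore

$$\alpha_{q+1}\ge\alpha_q-2\eta,\qquad s_{q+1}\le s_q+\eta+\frac{q+1}m(\alpha_{q+1}-\alpha_q+2\eta).$$

Both inequalities also hold for $q=0$.

Let $\eta\to0$ along a sequence on which all these finitely many numbers converge. In the limit, each policy $j$ defines a measure $\nu_j$ with mass $\alpha_q-\alpha_{q-1}\ge0$ at $q/m$. Its total mass is at most one, and $s_q\le g_j(q/m)$.

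At each level some policy has $s_q\ge q/m-\ell$. Hence $\max_jg_j(v)\ge v-\ell-1/m$ on $[0,1]$, and Lemma 3 gives $\ell+1/m\ge\rho_k$. □

Thus even a deterministic traffic light can call for a commitment. The recipient can find good plans by watching, but it cannot tell whether better opportunities are still to come.

### 3.2 Bounding Suboptimality for Maintenance

We now allow every patient recipient. The betting argument no longer applies, because the success of a plan to run forever is never observed.

To see what replaces it, suppose the provider uses an unknown set of recognizable rounds, some extremely rare. If it announces how many kinds there are, the recipient can wait until it has seen that many. With hidden states there is no such direct count. One profile can have realizations with different transition graphs, and a nearly closed set of states can imitate another provider for arbitrarily long. We replace the count by an argument on dimension.

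Let $\Theta$ be the set of all providers with at most $n$ states, irreducible or not. It is a disjoint union of compact polytopes, of dimension at most $D=2n^2-n$. The *support* $G(\theta)$ records the number of states and which entries are positive. For $Z\subset\Theta$, let $Z^G$ be the part of $Z$ with support $G$.

Each recurrent class of $\theta$ is itself an irreducible provider. Let $\mathrm{Rec}(\theta)$ be the set of stationary profiles of these classes. It has at most $n$ elements.

A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. We use these standard facts [van den Dries, 1998, Chapters 2, 4 and 6].

- Projections and closures of semialgebraic sets are semialgebraic.
- A semialgebraic equivalence relation has a semialgebraic set of representatives.
- Projection does not increase dimension, and it preserves dimension if all its fibers are finite.
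- A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$, where $\dim\emptyset=-\infty$.

**Lemma 4.** There are sets $Z_0\supset Z_1\supset\dots\supset Z_{D+1}=\emptyset$ of irreducible providers in $\Theta$ with the following properties.

(a) Every $P\in\mathcal P_n$ equals $P_z$ for exactly one $z\in Z_0$.

(b) If $z\in Z_i\setminus Z_{i+1}$, $\theta\in\overline{Z_i^G}$, and $P_z\in\mathrm{Rec}(\theta)$, then $G=G(z)$ and $\theta=z$.

*Proof.* We first check that the relation $P_\theta=P_{\theta'}$ on irreducible providers is semialgebraic. The stationary row vector $\mu$ is the unique solution of a linear system. A word $w$ has probability $\mu T_w\mathbf 1$, where $T_w$ is the product of the matrices along $w$.

Consider the span of the vectors $(T_w\mathbf 1,T'_w\mathbf 1)$ with $|w|\le r$. These spans increase with $r$ in a space of dimension at most $2n$, and they stay constant once two consecutive ones agree. So it suffices to compare words of length at most $2n$, which is a semialgebraic condition. The relation $P_z\in\mathrm{Rec}(\theta)$ is also semialgebraic, because recurrent classes depend only on the support.

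Let $Z_0$ be a semialgebraic set of representatives. This gives (a). Define

$$B_i=\bigcup_G\big(\overline{Z_i^G}\setminus Z_i^G\big),\qquad Z_{i+1}=\{z\in Z_i:P_z\in\mathrm{Rec}(\theta)\text{ for some }\theta\in B_i\}.$$

There are finitely many supports. Hence these sets are semialgebraic, and $\dim B_i<\dim Z_i$ whenever $Z_i$ is nonempty.

By (a), the set $\{(\theta,z)\in B_i\times Z_i:P_z\in\mathrm{Rec}(\theta)\}$ has at most $n$ points over each $\theta$. Its dimension is therefore at most $\dim B_i$. It projects onto $Z_{i+1}$, so $\dim Z_{i+1}<\dim Z_i$. Since $\dim Z_0\le D$, we get $Z_{D+1}=\emptyset$.

In (b), we have $\theta\notin B_i$ because $z\notin Z_{i+1}$. Hence $\theta\in Z_i^G$. In particular $\theta$ is irreducible, so $P_\theta=P_z$. By (a), $\theta=z$, and thus $G=G(z)$. □

**Definition 2.** The *index* $\iota(P)$ of $P\in\mathcal P_n$ is the integer $i$ for which the representative of $P$ lies in $Z_i\setminus Z_{i+1}$.

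Next we build confidence sets that need no mixing assumption. Their weakness is that they may retain a provider that matches the true one in only one recurrent class. Lemma 4(b) is designed to remove that weakness.

**Lemma 5.** For each $\delta>0$ there are compact sets $\Theta=K_0\supset K_1\supset\cdots$, with $K_N$ determined by $u_0,\dots,u_{N-1}$, such that the following hold under $P_z$ for every irreducible $z\in\Theta$.

(a) With probability at least $1-\delta$, $z\in K_N$ for all $N$.

(b) Almost surely, every $\theta\in\bigcap_NK_N$ has $P_z\in\mathrm{Rec}(\theta)$.

*Proof.* Enumerate all pairs $(h_j,E_j)$, $j\ge1$, with $h_j\ge1$ and $E_j\subset\{+,-\}^{h_j}$. Regard $E_j$ as an event about the first $h_j$ symbols. The set

$$O_j=\{\theta:P_{\theta,x}(E_j)<1/3\text{ for every state }x\}$$

is open in $\Theta$. Let $F_{j,r}$ be the fraction of times $t<rh_j$ at which $(u_t,\dots,u_{t+h_j-1})\in E_j$.

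Suppose $z\in O_j$. Split these times by their residue modulo $h_j$. Each class consists of $r$ disjoint windows. Given the past and the hidden state at its beginning, each window lies in $E_j$ with probability below $1/3$. The Azuma–Hoeffding inequality and a union bound over residues give

$$P_z(F_{j,r}>2/3)\le h_je^{-2r/9}.$$

Choose $r_j\ge1$ so that these bounds sum over $r\ge r_j$ to at most $\delta2^{-j}$. Obtain $K_N$ from $\Theta$ by removing each $O_j$ for which the first $N$ symbols determine some $F_{j,r}>2/3$ with $r\ge r_j$, using only windows that have been fully observed. These sets are compact and nested. A union bound over $j$ gives (a).

For (b), let $\Omega$ be the set of sequences in which every word has limiting frequency equal to its probability under $P_z$. The ergodic theorem gives $P_z(\Omega)=1$.

Suppose $P_z\notin\mathrm{Rec}(\theta)$. From any state, $\theta$ almost surely enters a recurrent class and produces the word frequencies of that class. Thus $P_{\theta,x}(\Omega)=0$ for every $x$. Approximate $\Omega$ by an event on a finite prefix, with error below $1/3$ in the finite measure $P_z+\sum_xP_{\theta,x}$. This gives $j$ with $P_z(E_j)>2/3$ and $\theta\in O_j$.

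On every sequence in $\Omega$ we have $F_{j,r}\to P_z(E_j)$, so $\theta$ is eventually removed. The set $\Omega$ does not depend on $\theta$, which proves (b). □

We also need a good policy that tolerates small changes within a fixed support. We use the following theorem of Chatterjee *et al.* [2022]: *in a POMDP with finite state, action and observation sets, for every initial belief and every $\varepsilon>0$, some finite-memory policy is $\varepsilon$-optimal for the expected limit inferior of the average reward.* They also derive a continuity property of the value from it. The next lemma is a variant that is uniform over the initial hidden state.

**Lemma 6.** Let $M$ be patient, let $z\in\Theta$ be irreducible, and let $v<v^*(P_z)$. There are a policy $\sigma$ and an open set $O\ni z$ such that $v^\sigma(P_{\theta,x})>v$ for every $\theta\in O$ with $G(\theta)=G(z)$ and every state $x$.

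*Proof.* Together, $M$ and $z$ form a finite POMDP with state $(l_t,u_t,x_{t+1})$ and observation $(l_t,u_t)$. A dummy first step supplies the initial observation. By the cited theorem, some finite-memory policy $\sigma_0$ has $v^{\sigma_0}(P_z)>v$.

Let $\sigma$ wait for a uniformly random number of steps in $\{0,\dots,J-1\}$ and then run $\sigma_0$. Writing $T_\theta$ for the transition matrix of $\theta$, we have

$$v^\sigma(P_{\theta,x})=\sum_{x'}\Big(\frac1J\sum_{d<J}T_\theta^d(x,x')\Big)v^{\sigma_0}(P_{\theta,x'}).\tag{2}$$

At $\theta=z$, the coefficients tend to the stationary distribution as $J\to\infty$. So (2) tends to $v^{\sigma_0}(P_z)$. Fix $J$ for which it exceeds $v$ at $z$ for every $x$.

It remains to show that (2) is continuous on providers with support $G(z)$. The policy $\sigma_0$, the recipient and the provider form a finite Markov chain. Its initial and transition probabilities are continuous in $\theta$. Their zero pattern is fixed, and hence so are the recurrent classes. The absorption probabilities and the stationary distributions of these classes solve nonsingular linear systems with continuous coefficients. They are therefore continuous, and so is the expected long-run reward. □

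**Theorem 2.** For every $n$, the map $\iota:\mathcal P_n\to\{0,\dots,2n^2-n\}$ does not depend on the recipient, and each class $\iota^{-1}(i)$ is redeemable for every patient recipient $M$. Consequently, for every $k\ge1$,

$$\mathrm{Sub}(M,\mathcal P_n,2n^2k)\le\rho_k.\tag{3}$$

*Proof.* Fix $i$, $v$ and $\delta$. The recipient waits and keeps track of the sets $K_N$ of Lemma 5. At time $N$, it checks whether some policy $\sigma$ satisfies

$$v^\sigma(P_{\theta,x})\ge v\quad\text{for all }\theta\in K_N\cap Z_i\text{ and all states }x\text{ of }\theta.\tag{4}$$

At the first such time it launches one, with $(l_0,u_N)$ as the initial observation. There are countably many finite histories, so the choice of $\sigma$ for each can be fixed in advance.

Let $\iota(P)=i$ and $v^*(P)>v$, and let $z\in Z_i\setminus Z_{i+1}$ represent $P$. Values depend only on the profile, so we may suppose that $z$ generates the feature.

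*The recipient launches almost surely.* Take $\sigma$ and $O$ from Lemma 6, and put

$$C=\Big(\overline{Z_i^{G(z)}}\setminus O\Big)\ \cup\bigcup_{G\ne G(z)}\overline{Z_i^G}.$$

This set is compact. By Lemma 4(b), it contains no $\theta$ with $P_z\in\mathrm{Rec}(\theta)$. By Lemma 5(b), it is almost surely disjoint from $\bigcap_NK_N$. Compactness then makes it disjoint from some $K_N$. Every member of $K_N\cap Z_i$ then lies in $O$ and has support $G(z)$, so $\sigma$ satisfies (4).

*The launched policy is good.* Let $N$ be the launch time. By Lemma 5(a), the event $z\in K_N$ has probability at least $1-\delta$, and it is determined by the past. Given the past and $x_N$, the future has profile $P_{z,x_N}$. On this event, (4) shows that the conditional value is at least $v$. Rewards are nonnegative, so the overall value is at least $(1-\delta)v\ge v-\delta$.

This proves redeemability. Applying Lemma 1 to each of the at most $2n^2$ classes gives (3). □

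Taking $k=1$ shows that one public integer bounds the suboptimality of every patient recipient by $1/e$. Only the value level needs to be tailored to the recipient.

### 3.3 A Matching Lower Bound for Maintenance

We next show that order $n^2$ commitments are necessary, even in a language designed for one small recipient.

**Example: The Pump.** The local states are $l_0$, `draw`, `rest` and `fail`. At $l_0$ the recipient can `wait`, or it can `start`, which leads to `draw`. In `draw` it fails if $u=-$, and otherwise it chooses between `draw` and `rest` for the next step. From `rest` it continues to `draw`. The reward is one in the *running* states `draw` and `rest`, and zero elsewhere.

Once started, the pump must therefore draw at least every other step, and it must decide to draw before seeing whether there is water. It is patient and monotone.

The provider poses questions. For a *question* $(i,j)$ of positive integers and an *answer* $b\in\{0,1\}$, define the round

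$$+^{2i+1}\,-\,+^{2j+1}\,-\,C_b,\qquad C_0=(+,+,-,+,-),\quad C_1=(+,-,+,+,-).$$

A *question profile* is a round profile in which each question that occurs has one fixed answer.

Every question profile has $v^*=1$. Each round has two runs of plus signs of length at least three, followed by two shorter runs. An informed recipient can therefore recognize the end of a round and start there. It alternates `draw` and `rest` through the two long runs, which puts it in `rest` at both minus signs. It then knows the question, and hence the answer. During $C_0$ it draws at positions 1, 2 and 4. During $C_1$ it draws at positions 1, 3 and 4.

If all questions have $i,j\le m$, the profile lies in $\mathcal P_{6m+16}$. The provider uses $2m+2$ states to count the first run, ending it with the appropriate conditional probabilities. On emitting the first minus sign, it samples $j$ given $i$ and moves to a state named by the remainder of the round. That remainder is a nonempty suffix of one of the two words $+^{2m+1}-C_b$, each of length $2m+7$. The provider emits it and returns to the initial counting state. Deleting unreachable states leaves an irreducible provider.

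Below, the answers are independent fair bits. Round lengths do not depend on the answers. Thus the *schedule*, meaning the sequence of questions and the initial position, is independent of them.

**Lemma 7.** Fix a policy for the pump, its seed, a schedule, and a time $N$. Let $\mathcal J$ be a set of questions that occur in the schedule, but in no round that meets the times $0,\dots,N-1$. Fix all answers outside $\mathcal J$. Then $l_N$ is determined. If it is a running state, at most one assignment of answers to $\mathcal J$ lets the pump run forever.

*Proof.* The first $N$ symbols are fixed, so $l_N$ is determined. Suppose it is a running state, and take two different assignments. Their feature sequences first differ at the second position of some block $C_b$, at a time $t\ge N$. The state $l_t$ is the same under both, and it is not $l_0$.

If $l_t$ is `draw`, the pump fails under answer 1. If it is `rest`, then $l_{t+1}$ is `draw` or `fail`, and the pump fails under answer 0. If it is `fail`, both assignments have already failed. □

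**Theorem 3.** Let $n\ge22$ and $m=\lfloor(n-16)/6\rfloor$. For every $k$, the pump satisfies

$$\mathrm{Sub}(M,\mathcal P_n,k)\ge1-\frac{2k}{m^2}.\tag{5}$$

*Proof.* Fix $k$ policies and $\eta>0$. Number the $Q=m^2$ questions with $i,j\le m$. Level $q$ gives positive probability to exactly the first $q$ questions. We choose these probabilities inductively, without reference to the answers.

For each policy, let $\tau$ be the time at which it starts. At level $q$, and averaging over the answers, let $\alpha_q=\Pr(\tau<\infty)$ and let $s_q$ be its value. The probability that it is running at time $N$ tends to $s_q$. So we can choose $N$ such that, at level $q$ and for all $k$ policies,

$$\Pr(\tau<N)\ge\alpha_q-\eta,\qquad\Pr(l_N\text{ is running})\le s_q+\eta.$$

Form level $q+1$ by giving the new question probability $\gamma>0$ and scaling the others by $1-\gamma$. Choose $\gamma$ small enough for two things to hold. The law of the first $N$ symbols changes by at most $\eta$ in total variation, and a round with the new question meets those times with probability at most $\eta$.

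A successful run at level $q+1$ falls into one of three cases.

- It starts at time $N$ or later. This has probability at most $\alpha_{q+1}-\alpha_q+2\eta$.
- The new question meets the first $N$ times. This has probability at most $\eta$.
- The pump is running at time $N$, the new question has not met the first $N$ times, and the pump runs forever.

The new question almost surely occurs. Lemma 7, with $\mathcal J$ consisting of that question, bounds the probability of the third case by $\frac12(s_q+2\eta)$. Hence

$$s_{q+1}\le\tfrac12s_q+\alpha_{q+1}-\alpha_q+4\eta.$$

This also holds for $q=0$ with $s_0=\alpha_0=0$. Summing over $q$ and using $\alpha_Q\le1$ gives

$$\sum_{q=1}^Qs_q\le2+8Q\eta.$$

Now sum over the policies, and average over the levels and answers. For some level and some answers, the $k$ values add up to at most $2k/Q+8k\eta$. That profile lies in $\mathcal P_n$ and has $v^*=1$. Let $\eta\to0$. □

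**Corollary 1.** Fix $\varepsilon\in(0,1)$. Let $k(n,\varepsilon)$ be the least $k$ such that $\mathrm{Sub}(M,\mathcal P_n,k)\le\varepsilon$ for every patient recipient. For $n\ge22$,

$$\frac{1-\varepsilon}2\Big\lfloor\frac{n-16}6\Big\rfloor^2\le k(n,\varepsilon)\le2n^2\lceil1/\varepsilon\rceil.$$

The optimal commitment length is therefore $2\log_2n+O_\varepsilon(1)$ bits.

*Proof.* Combine (3) and (5), using $\rho_k<1/k$. □

Bounds (1) and (5) differ because unseen behavior has different consequences for the two kinds of goal. A plan to achieve something is essentially over after finitely many steps, so sufficiently rare behavior hardly affects it. Such behavior can at most be a missed opportunity. A plan to maintain something meets every behavior of positive frequency. In the worst case, the provider must therefore say enough for the recipient to know when it has watched enough.

## 4 Limits of Watching

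Theorem 2 lets the recipient choose how long to watch, and it assumes a finite-state provider. Neither condition can be dropped.

**Theorem 4.** The following hold for the pump.

(a) Let $n$ and $m$ be as in Theorem 3, and fix any deadline $N$. If each of $k$ policies either starts before time $N$ or never starts, their worst-case suboptimality on $\mathcal P_n$ is at least $1-k2^{1-m^2}$.

(b) For every countable set of policies, some $P\in\mathcal P_\infty$ has $v^*(P)=1$ and gives all of them value zero.

*Proof.* (a) Give all $m^2$ questions positive probability. Make the first so likely that, except with probability $\eta$, no other question meets the first $N$ times. Apply Lemma 7 with $\mathcal J$ consisting of the other questions. Averaged over the answers, each policy has value at most $\eta+2^{1-m^2}$. For some answers, the $k$ values add up to at most $k$ times this bound. Let $\eta\to0$.

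(b) Give every question $(i,j)$ probability $2^{-i-j}$. The mean round length is finite. For any answers, the profile is thus generated by a stationary, irreducible, positive recurrent chain on positions within rounds. It lies in $\mathcal P_\infty$, and $v^*=1$ as before.

Fix a policy and a time $N$. Almost surely every question occurs, and only finitely many meet the first $N$ times. Apply Lemma 7 to the infinitely many others. Any one assignment to them has probability zero, so the pump runs forever from time $N$ with probability zero.

A union over $N$ shows that the policy has value zero for almost every choice of answers. A countable union over the policies completes the proof. □

By (a), any fixed deadline forces $\Omega(n^2)$ bits for each fixed tolerance below one. By (b), allowing arbitrary finite strings as commitments does not reduce the pump's worst-case suboptimality on $\mathcal P_\infty$.

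## 5 Conclusion

For patient recipients and stationary providers, repetition does not remove the need for commitments, but it can make them very short. With an achievement goal, the recipient needs only an estimate of what the provider is worth to it, and $\rho_k$ is the exact worst-case price of limiting that estimate to $k$ levels. With a maintenance goal, the provider's complexity matters. For irreducible providers with at most $n$ states and a fixed tolerance, $\Theta(n^2)$ possible commitments are necessary and sufficient. The recipient can learn everything else it needs by watching.

Three questions remain open. Our index comes from semialgebraic choice, and we give no efficient way to compute or use it. We do not know whether, for fixed $n$, a finite language that is entirely independent of the recipient can make the suboptimality arbitrarily small. Finally, when waiting is costly, the tradeoff between commitment length and watching time has still to be determined.
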